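# WHICH LOSSES AND PENALTIES GIVE PIECEWISE LINEAR SOLUTION PATHS?

Claude

*Autonomous unpublished manuscript*

We study the minimizers of $\sum_i l(y_i,x_i^\top\beta)+\lambda J(\beta)$ for convex $l$ and $J$. Rosset and Zhu [*Ann. Statist.* **35** (2007) 1012–1030] proved that they move piecewise linearly in $\lambda$ when $l$ is a differentiable quadratic spline and $J$ is the $\ell_1$ norm. We replace this sufficient condition by a classification. For an arbitrary convex loss, a piecewise smooth penalty and at least two predictors, exactly two families give piecewise linear paths for every sample: quadratic splines with polyhedral penalties, and linear splines with piecewise logarithmic functions of polyhedral penalties. For losses with curvature, we also classify the pairs whose paths are polygonal under any parametrization. Our conclusions about the loss need no smoothness of the penalty. In particular, no convex penalty straightens the paths of logistic regression.

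*Key words and phrases.* Convex loss, polyhedral penalty, regularization, solution paths, splines.

**1. Introduction.** A regularized fit is usually needed for many values of its tuning parameter. When the fits lie along finitely many line segments, they can all be computed exactly, and it is natural to ask which methods have this property.

Our setting has three ingredients:

- A sample $(x_i,y_i)$, $i=1,\dots,n$, with $x_i\in\mathbb R^p$ and $y_i$ in some set $\mathcal Y$. The dimension $p$ is fixed, $n$ is arbitrary, and observations may repeat.
- A loss $l$ such that each $l_y=l(y,\cdot):\mathbb R\to[0,\infty)$ is convex. We assume that $0$ fails to minimize $l_{y_0}$ for some $y_0$, since otherwise $\beta=0$ is always optimal.
- A convex penalty $J:\mathbb R^p\to[0,\infty)$ that vanishes exactly at $0$.

A *solution at* $\lambda>0$ is a minimizer of

$$(1)\qquad L(\beta)+\lambda J(\beta),\qquad L(\beta)=\sum_{i=1}^n l(y_i,x_i^\top\beta).$$

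A *path* is a choice $\hat\beta(\lambda)$ of one solution for each $\lambda$. This covers regression, two-class classification and likelihood losses such as the Poisson deviance.

The LASSO has piecewise linear paths [3, 9]. Theorem 2 of Rosset and Zhu [12] extends this to the $\ell_1$ penalty with any differentiable quadratic spline in the residual or the margin. More generally, a piecewise quadratic loss with a piecewise linear penalty is a parametric quadratic program, whose paths have long been understood [10, 4, 13]. Other work treats generalized $\ell_1$ penalties [17], nonunique solutions [16, 1, 18], the number of pieces [8], conditions on given data for an affine least squares path [2], and piecewise smooth paths [5].

Much less is known in the converse direction. The introduction of [12] presents a piecewise quadratic loss and a piecewise linear penalty as necessary. Its Proposition 1, however, is a differential criterion along the path of one sample, and only sufficient conditions are drawn from it. We know of no later proof of necessity. The difficulty is that curvature in the penalty might compensate for a nonquadratic loss.

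We answer three questions.

1. *Which pairs $(l,J)$ give paths that are piecewise linear in $\lambda$ for all samples?* There are two families (Theorem 1). One is that of [12]. The other contains penalties that are affine on no open set, so the necessity claim needs a correction.

2. *Does a change of parameter help?* The support vector machine path, for example, is linear in $1/\lambda$ [7]. If the loss has curvature, the only freedom gained is to apply an increasing convex function to the penalty (Theorem 2).

3. *What holds without any smoothness?* The conclusions about the loss remain true, and the form of the penalty in Theorem 1 is still forced on a dense open set (Theorem 3). An example shows that it is not forced everywhere.

Section 2 states these results and proves sufficiency. Sections 3–5 prove necessity, which is the main contribution. Section 6 determines when the path can be chosen continuous and gives the example.

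**2. The complete toolbox.** A function on an interval is *piecewise affine* if deleting finitely many points leaves intervals on each of which it is affine. Jumps are allowed. The pair $(l,J)$ is *piecewise linear* if every sample has a path that is piecewise affine on $(\varepsilon,\infty)$ for every $\varepsilon>0$. It is *polygonal* if the same holds with "affine" weakened to "contained in a straight line."

We use the following classes of functions. Derivatives of convex functions of one variable are right derivatives unless we say otherwise.

- A *quadratic spline* consists, on each bounded interval, of finitely many polynomial pieces of degree at most two. Kinks are allowed. A *linear spline* has pieces of degree at most one.
- A convex function $f$ is *curved* if $f''>0$ on a set of positive measure. The loss is curved if some $l_y$ is.
- A penalty is *polyhedral* if, on each bounded set, it is a maximum of finitely many affine functions.
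- A penalty is *piecewise smooth* if it is $C^2$ on a dense open set $U$ and each bounded set meets only finitely many components of $U$. This includes all $\ell_q$ norms, their powers, and all semialgebraic penalties.
- A *scale* is a convex, strictly increasing $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. It is a *logarithmic spline* if $1/\varphi'$ is piecewise affine on every bounded interval $(0,T)$. Its pieces are then affine or of the form $d-c\log(b-s)$.

2.1. *Main results.*

THEOREM 1. *Let $p\ge2$ and let $J$ be piecewise smooth. The pair $(l,J)$ is piecewise linear if and only if one of the following holds:*

(A) *Every $l_y$ is a quadratic spline and $J$ is polyhedral.*

(B) *Every $l_y$ is a linear spline and $J=\varphi\circ P$, where $P$ is a polyhedral penalty and $\varphi$ is a logarithmic spline.*

THEOREM 2. *Let $p\ge2$, let $J$ be piecewise smooth and let $l$ be curved. The pair $(l,J)$ is polygonal if and only if every $l_y$ is a quadratic spline and $J=\varphi\circ P$ for a polyhedral penalty $P$ and a scale $\varphi$.*

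THEOREM 3. *Let $J$ be any penalty.*

(a) *If $(l,J)$ is piecewise linear, then every $l_y$ is a quadratic spline. On a dense open set, $J$ is locally affine or locally of the form $d-c\log(b-a^\top\beta)$. The second form is needed only if every $l_y$ is a linear spline.*

(b) *If $p\ge2$, $l$ is curved and $(l,J)$ is polygonal, then every $l_y$ is a quadratic spline.*

Thus, for $p\ge2$, the logistic, exponential and Poisson losses form a polygonal pair with no penalty. The ridge, elastic net and $\ell_q$ penalties, $1<q<\infty$, form a piecewise linear pair with no loss.

For an example of (B), let $1/\varphi'$ interpolate linearly the values $2^{-k}$ at $k=0,1,\dots$, and take $J=\varphi(\|\beta\|_1)$. With absolute loss and the single observation $x=y=1$, the path is $\hat\beta(\lambda)=2(1-\lambda)$ on $[1/2,1]$ and is constant on either side. Such penalties have the same sublevel sets as $P$. Their effect is to spread the jumps of a linear programming path into linear pieces.

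2.2. *Sufficiency.* For $J=P$, the next argument is the standard one of parametric quadratic programming [10, 4].

PROPOSITION 4. *Let every $l_y$ be a quadratic spline, $P$ a polyhedral penalty and $\varphi$ a scale. Then $(l,\varphi\circ P)$ is polygonal, and the pairs in* (A) *and* (B) *are piecewise linear.*

PROOF. Fix a sample and $\varepsilon>0$. It suffices to construct a path for $\lambda\ge\varepsilon$, since such paths can be concatenated. These solutions satisfy $J\le L(0)/\varepsilon$, so they lie in a cube $Q$. Write $P=\max_k(a_k^\top\beta+b_k)$ near $Q$. A point $\beta\in Q$ minimizes $L+\mu P$, for $\mu\ge0$, exactly when

$$\sum_i\zeta_ix_i+\sum_k\nu_ka_k=0,\qquad \sum_k\nu_k=\mu,$$

for some $\zeta_i\in\partial l_{y_i}(x_i^\top\beta)$ and some $\nu\ge0$ supported on the pieces of $P$ that are maximal at $\beta$.

The relevant part of the graph of each $\partial l_{y_i}$ is a finite union of segments. Once we choose a segment for each $i$ and a set of maximal pieces, all the conditions are linear. Hence the triples $(\mu,P(\beta),\beta)$ form a finite union of polyhedra. Each polyhedron has an affine section over its projection on the first axis, and also over its projection on the second.

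The sections over the first axis prove (A). Those over the second give a piecewise affine $b(s)$ that satisfies $P(b(s))=s$ and minimizes $L$ on $\{P\le s\}$.

By the chain rule, a solution at $\lambda$ for $\varphi\circ P$ minimizes $L+\mu P$ for some $\mu\ge0$. If $s(\lambda)$ is its value of $P$, then $b(s(\lambda))$ is defined and is also a solution. Since $s(\lambda)$ is nonincreasing, this path is polygonal.

In case (B), $V(s)=\min\{L:P\le s\}$ is a nonincreasing convex linear spline, by parametric linear programming. We may take for $s(\lambda)$ the least minimizer of $V+\lambda\varphi$, namely

$$s(\lambda)=\inf\{s>0:-V'(s)/\varphi'(s)\le\lambda\}.$$

This is the generalized inverse of a monotone piecewise affine function. Hence $s(\lambda)$ and $b(s(\lambda))$ are piecewise affine. $\square$

If $L$ has a minimizer $\beta^*$, as it does when the splines have finitely many knots, then all solutions satisfy $J\le J(\beta^*)$. The proof then gives finitely many pieces on the whole of $(0,\infty)$.

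**3. Designs of rank one.** We first collect some tools. We then show that samples with parallel predictor vectors already determine the loss.

3.1. *Preliminaries.* The solutions at a given $\lambda$ form a compact convex set, on which $J$ and each term of $L$ are affine. A limit of solutions at $\lambda_k\to\lambda>0$ is a solution at $\lambda$. A solution at a larger $\lambda$ never has a larger penalty. Every $u\in\partial J(\beta)$ satisfies $u^\top\beta\ge J(\beta)$.

We call $J$ *twice differentiable* at $\beta_0$, with gradient $g$ and Hessian $\Sigma\succeq0$, if all its subgradients at $\beta_0+d$ equal $g+\Sigma d+o(|d|)$. By Alexandrov's theorem this holds almost everywhere ([11], Theorems 13.2 and 13.51).

Put $K_s=\{J\le s\}$. For $a\ne0$ define the convex function

$$j_a(t)=\min\{J(\beta):a^\top\beta=t\}.$$

Then $J(\beta)=j_a(a^\top\beta)$ exactly when $\partial J(\beta)$ contains a multiple of $a$.

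A *test loss* is a finite sum $\ell(m)=\sum_k l(y_k,\sigma_km)$, with $\sigma_k=\pm1$, whose right derivative at $0$ is negative. For any vectors $x_i$, the function $\sum_i\ell(x_i^\top\beta)$ is the loss $L$ of an actual sample. We may therefore treat each term $\ell(x_i^\top\beta)$ as an observation.

One of $l(y_0,\pm m)$ is a test loss. If $\ell$ is a test loss, so is $N\ell+l_y$ for large integers $N$. This has two consequences:

- If all test losses are quadratic splines, then so is every $l_y$, by subtraction.
- If $l$ is curved, then a curved test loss exists, and it is enough that all curved test losses be quadratic splines.

For $m\ne0$, let $\psi(m)$ be the derivative of $\ell$ taken on the side away from $0$.

We shall twice use the following *inversion rule*. Let $M$ and $\kappa$ be convex on $\mathbb R$, with $M'<0<\kappa'$ on $(t_1,t_2]$. Then $F=-M'/\kappa'$ is positive and nonincreasing there. If $t(\lambda)$ minimizes $M+\lambda\kappa$, then

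$$\lambda<F(t)\ \Rightarrow\ t(\lambda)>t,\qquad \lambda>F(t)\ \Rightarrow\ t(\lambda)\le t.$$

So $F$ is a generalized inverse of $t(\cdot)$. It is piecewise affine on $(t_1,t_2)$ whenever $t(\cdot)$ is piecewise affine on $(\inf F,\sup F)$.

The next lemma fills in the jumps of a polygonal path.

LEMMA 5. *Let $(l,J)$ be polygonal, and suppose that $\min_{K_S}L>\inf L$. Then one can choose minimizers $b(s)$ of $L$ over $K_s$ so that $(0,S]$ splits into finitely many intervals, on each of which $b$ stays in a line.*

PROOF. Each $s\in(0,S]$ has a Lagrange multiplier $\lambda(s)$, which is positive by hypothesis. Some solution at $\lambda(s)$ has $J=s$, and every such solution minimizes $L$ over $K_s$. The function $\lambda(s)$ is nonincreasing and bounded below by $\lambda(S)>0$. It therefore meets only finitely many breakpoints and open pieces of a polygonal path $\hat\beta$, each for an interval of values of $s$.

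At a breakpoint, take $b(s)$ on a fixed segment joining solutions of least and greatest penalty. Inside a piece, take limit points of $\hat\beta(\lambda)$ as $\lambda\downarrow\lambda(s)$ and as $\lambda\uparrow\lambda(s)$. They are solutions at $\lambda(s)$, they lie on the line of that piece, and they have $J\le s$ and $J\ge s$, respectively. Take $b(s)$ between them. $\square$

3.2. *The two alternatives.*

PROPOSITION 6. *Let $(l,J)$ be piecewise linear, $\ell$ a test loss and $a\ne0$. Then $\ell$ is a quadratic spline and $j_a$ is a logarithmic spline on $[0,\infty)$. At least one of these two splines is linear.*

PROOF. Put $w=1/j_a'$, a positive nonincreasing function on $(0,\infty)$. For predictors $x_i=c_ia$, the number $a^\top\hat\beta(\lambda)$ minimizes $M+\lambda j_a$, where $M(t)=\sum_i\ell(c_it)$.

Given $c\ne0$ and $T>0$, choose $c_0>0$ with $\psi(c_0T)<0$. For large $N$ the inversion rule applies on $(0,T)$ to both $N\ell(c_0t)$ and $N\ell(c_0t)+\ell(ct)$. Subtracting, we find that

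$$(2)\qquad A_c(t)=\psi(ct)\,w(t)\ \text{ is piecewise affine on }(0,T).$$

Choose $c>0$ so that $\psi(ct)$ is negative on $(0,T]$ and continuous at every discontinuity of $w$. The second requirement excludes only countably many $c$. By (2), $w$ has finitely many discontinuities in $(0,T)$. Taking $c=\pm1$, we see that $\psi$ has finitely many in each bounded set. Also, $w=A_1/\psi$ is bounded near $0$.

The monotone function $w$ is differentiable at some $t_0$. By (2) with $c=m/t_0$, the function $\epsilon\mapsto\psi(m(1+\epsilon))$ has a right derivative at $0$ for every $m\ne0$. Applying (2) again with small $c>0$ shows that $w$ has a right derivative everywhere. For $\psi(m)\ne0$ and $t>0$, define

$$G(m)=\frac{d}{d\epsilon}\log|\psi(m(1+\epsilon))|\Big|_{0+},\qquad E(t)=\frac{d}{d\epsilon}\log w(t(1+\epsilon))\Big|_{0+}.$$

Now $A_{m/t}$ is right continuous and is affine just to the right of $t$. So for all small $\epsilon>0$,

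$$\frac{\psi(m(1+\epsilon))}{\psi(m)}\cdot\frac{w(t(1+\epsilon))}{w(t)}=1+\{G(m)+E(t)\}\epsilon .$$

The product of the left sides for $(m,t)$ and $(m',t')$ equals the product for $(m,t')$ and $(m',t)$. Comparing coefficients of $\epsilon^2$ on the right gives

$$\{G(m)-G(m')\}\{E(t)-E(t')\}=0 .$$

Hence $G$ is constant or $E$ is constant.

The constant must be zero. Indeed, $w$ and $-\psi$ are positive, nonincreasing and bounded on some $(0,\delta)$. If such a function $f$ satisfies $tf'(t)/f(t)=-\gamma$, then $\gamma\ge0$ and $f(t)\ge Ct^{-\gamma}$ near $0$ for some $C>0$. Boundedness forces $\gamma=0$.

If $E\equiv0$, then $w$ is a step function. So $j_a$ is a linear spline, and (2) with $c=\pm1$ shows that $\ell$ is a quadratic spline. If $G\equiv0$, then $\psi$ is a step function. So $\ell$ is a linear spline, and (2) with small $c>0$ shows that $w$ is piecewise affine. $\square$

**4. Flatness of the penalty.** Call $\beta$ a *flat point* if, for some $a$ with $a^\top\beta>0$, the penalty equals $j_a(a^\top\,\cdot\,)$ in a neighborhood of $\beta$. We show that flat points are dense, first for curved losses and then for linear splines. Throughout this section $p\ge2$.

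4.1. *Curved losses.* In this subsection $(l,J)$ is polygonal and $\ell$ is a curved test loss. Let $D$ be the set of $m\ne0$ at which $\psi$ is differentiable, and put

$$q(m)=m\psi(m),\qquad r(m)=m^2\psi'(m)\ge0 .$$

Fix $m_1\in D$ with $r_1=r(m_1)>0$ and $q_1=q(m_1)\ne0$. Note that $q<0$ for small positive $m$, and $q>0$ for negative $m$.

LEMMA 7. *Every real number is a finite sum of values $q(m)$ with $m\in D$.*

PROOF. Take an interval $(0,\delta)$ on which $\psi\le-c<0$. Since $\psi'$ is integrable, $q'=\psi+m\psi'$ cannot vanish almost everywhere on it. So $q'\ne0$ on a compact set $Z\subset D\cap(0,\delta)$ of positive measure.

A function that is differentiable on a set and maps it to a null set has derivative zero almost everywhere on that set [14]. Hence $q(Z)$ has positive measure. By Steinhaus' theorem [15], $q(Z)+q(Z)$ contains an interval, necessarily of negative numbers. Finite sums therefore cover a half-line $(-\infty,-C)$. Adding copies of one positive value of $q$ gives all of $\mathbb R$. $\square$

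Let $J$ be twice differentiable at $\beta_0\ne0$, with gradient $g$ and Hessian $\Sigma$. Put $e=g/(g^\top\beta_0)$, so that $e^\top\beta_0=1$.

LEMMA 8. *Suppose that $L$ is twice differentiable at $\beta_0$, with gradient $-\lambda_0g$, $\lambda_0>0$, and positive definite Hessian $H$. Define $z$ by*

$$(3)\qquad e^\top z=1,\qquad (H+\lambda_0\Sigma)z\in\mathbb Re .$$

*Then, for all small $|t|$, the point $\beta_0+tz$ is a solution at some $\lambda>0$.*

PROOF. The only solution at $\lambda_0$ is $\beta_0$, so $d=\hat\beta(\lambda)-\beta_0\to0$ as $\lambda\to\lambda_0$. The optimality condition gives

$$(H+\lambda_0\Sigma)d+(\lambda-\lambda_0)g=o(|d|).$$

So the path has a nonzero derivative at $\lambda_0$, parallel to $z$. A polygonal path must therefore lie in $\beta_0+\mathbb Rz$ on both sides of $\lambda_0$.

Let $M(t)$ and $\kappa(t)$ be the values of $L$ and $J$ at $\beta_0+tz$. For small $|t|$, the number $\lambda=-M'(t)/\kappa'(t)$ is close to $\lambda_0$, and $t$ minimizes $M+\lambda\kappa$. Since the line contains $\hat\beta(\lambda)$, this minimum is global. $\square$

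For $m\in D$ and $\xi\perp\beta_0$, write $[m,\xi]$ for the observation $\ell(x^\top\beta)$ with $x=m(e+\xi)$. Its gradient and Hessian at $\beta_0$ are

$$q(m)(e+\xi)\qquad\text{and}\qquad r(m)(e+\xi)(e+\xi)^\top .$$

The gradient condition in Lemma 8 thus reads

$$(4)\qquad \sum_iq(m_i)\xi_i=0,\qquad \sum_iq(m_i)<0,$$

where the sums run over the observations. The inequality can always be arranged by adding observations $[m,0]$ with $q(m)<0$. We call this *padding*.

The idea of the next proof is to send the paths of two different samples along the same line and to subtract their optimality conditions.

PROPOSITION 9. *If $(l,J)$ is polygonal and $l$ is curved, then flat points are dense.*

PROOF. It suffices to find flat points arbitrarily near $\beta_0$. Choose $m_2\in D$ with $\rho=-q_1/q(m_2)>0$, and a basis $\eta_1,\dots,\eta_{p-1}$ of $\beta_0^\perp$. For $\xi\perp\beta_0$ take the observations

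$$[m_1,\pm\eta_k]\ \ (k<p),\qquad [m_1,\xi],\qquad [m_2,\rho\xi],$$

with padding that does not depend on $\xi$. Then (4) holds, $\lambda_0$ does not depend on $\xi$, and $H$ is positive definite. The matrix $B(\xi)=H+\lambda_0\Sigma$ satisfies

$$B(\xi)=B(0)+\Delta(e\xi^\top+\xi e^\top)+O(|\xi|^2),\qquad \Delta=r_1+\rho\,r(m_2)>0 .$$

Let $z(\xi)$ be given by (3), and let $\dot z$ be its derivative at $0$ in the direction $\xi$. For $\tau\perp e$, differentiating $\tau^\top Bz=0$ gives

$$\tau^\top B(0)\dot z+\Delta\,\tau^\top\xi=0 .$$

If $\dot z=0$, then $\xi\in\mathbb Re$, and so $\xi=0$. By the inverse function theorem, the vectors $z(\xi)$ cover a nonempty open subset of the hyperplane $e^\top z=1$.

For almost every $z$ in this subset, $J$ is differentiable at almost every point of $\beta_0+\mathbb Rz$, by Fubini's theorem. Fix such a $z$ and its sample. Using Lemma 7, form a second sample by adding $[m_1,0]$ and further observations $[m,0]$, so that the added values of $q$ sum to zero. The loss gains a term $f(e^\top\beta)$ with $f'(1)=0$ and $f''(1)\ge r_1>0$. This changes neither $\lambda_0$ nor the solution $z$ of (3).

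Lemma 8 applies to both samples. For almost every small $t$, the two losses and $J$ are differentiable at $\beta_0+tz$, and both loss gradients are multiples of $\nabla J$ there. Their difference is $f'(1+t)e\ne0$. Hence $\nabla J(\beta_0+tz)$ is a multiple of $e$, and

$$(5)\qquad J(\beta_0+tz)=j_e(1+t).$$

By continuity, (5) holds for all small $|t|$.

Take $p$ affinely independent vectors $z$ of this kind. On their convex hull, convexity gives "$\le$" in (5), and the definition of $j_e$ gives "$\ge$". So $J=j_e(e^\top\,\cdot\,)$ on a $p$-dimensional simplex with vertex $\beta_0$. $\square$

PROPOSITION 10. *If $(l,J)$ is polygonal, then every curved test loss is a quadratic spline.*

PROOF. Flat points form a nonempty open set, so we may take $\beta_0$ to be flat. All subgradients of $J$ near $\beta_0$ are then positive multiples of $e$, and $\Sigma$ is a multiple of $ee^\top$.

*Step 1: $\psi$ is affine near $m_1$.* Choose $z\ne\beta_0$ with $e^\top z=1$, a vector $\xi\perp\beta_0$ with $\xi^\top z=1$, and a basis $\eta_1,\dots,\eta_{p-2}$ of $\{\beta_0,z\}^\perp$. Then $e,\xi,\eta_1,\dots,\eta_{p-2}$ is a basis of $\mathbb R^p$. Take the following observations, with padding:

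- one copy of $[m_1,\xi]$ and eight copies of $[m_1,-\xi/2]$;
- observations $[m,-\xi]$ whose values $q(m)$ sum to $-3q_1$;
- the observations $[m_1,\pm\eta_k]$.

Condition (4) holds and $H$ is positive definite. The vectors $e+\xi$, $e-\xi/2$ and $e-\xi$ have inner products $2$, $1/2$ and $0$ with $z$. So the $\xi$-coordinate of $Hz$ is $r_1(2-8/4)=0$. Its $\eta_k$-coordinates cancel, and (3) holds.

By Lemma 8, $\nabla L(\beta_0+tz)\in\mathbb Re$ for all small $t$ outside a countable set. The $\xi$-coordinate of this gradient gives

$$m_1\psi(m_1(1+2t))-4m_1\psi(m_1(1+t/2))+3q_1=0 .$$

With $f(t)=\psi(m_1(1+t))-\psi(m_1)$, this says that $f(2t)=4f(t/2)$. Hence $f(t)=4^kf(4^{-k}t)\to f'(0)t$ for small $t$ outside a countable set. By monotonicity, $f(t)=f'(0)t$ for all small $t$.

*Step 2: the rest of the graph of $\partial\ell$.* Let $m\in\mathbb R$ and $\zeta_0\in\partial\ell(m)$. Choose $\xi\perp\beta_0$, $\xi\neq0$, and put $x=me+\xi$ and $c=-\zeta_0/q_1$. Take the term $\ell(x^\top\beta)$, the observation $[m_1,c\xi]$, and the observations $[m_1,\pm\eta_k]$ for a basis $(\eta_k)$ of $\beta_0^\perp$. After padding, the subgradient of $L$ at $\beta_0$ that corresponds to $\zeta_0$ is a negative multiple of $e$.

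Let $H_0\succ0$ be the Hessian of the observations $[m_1,\pm\eta_k]$, and note that $H_0\beta_0\in\mathbb Re$. Put $H=H_0+r_1(e+c\xi)(e+c\xi)^\top$. By Step 1, for small $d$ the subgradients of $L$ at $\beta_0+d$ are, modulo $e$,

$$(6)\qquad Hd+(\zeta-\zeta_0)x,\qquad \zeta\in\partial\ell(m+x^\top d).$$

We can arrange that $x^\top H^{-1}e\ne0$. To see this, put $z=H^{-1}e/(e^\top H^{-1}e)$.

- If $m\ne0$, take $\xi$ small, since $z\to\beta_0$ and $x^\top z\to m$ as $\xi\to0$.
- If $m=0$, then $\zeta_0<0$ and $c\ne0$. Suppose that $\xi^\top z=0$. Then $H_0(z-\beta_0)+r_1c\xi\in\mathbb Re$. The vector $z-\beta_0$ is orthogonal to $e$ and $\xi$, so taking the inner product with it gives $z=\beta_0$. Then $\xi\in\mathbb Re$, which is impossible.

For $(m',\zeta)$ near $(m,\zeta_0)$ on the graph of $\partial\ell$, there is now a unique $\nu$ such that

$$d=H^{-1}\{\nu e-(\zeta-\zeta_0)x\}\quad\text{satisfies}\quad x^\top d=m'-m .$$

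The map $(m',\zeta)\mapsto d$ is affine, and it is injective because $x$ and $e$ are independent. By (6), $L$ has a subgradient at $\beta_0+d$ that is a multiple of $e$, and the multiple is negative by continuity. So $\beta_0+d$ minimizes $L$ over $K_s$ for $s=J(\beta_0+d)$. It is the only minimizer, since $L$ is strictly convex near $\beta_0$.

Independence of $x$ and $e$ also gives $0\notin\partial L(\beta_0)$. Hence Lemma 5 applies with some $S>J(\beta_0)$. The points $\beta_0+d$ therefore lie on finitely many lines, and so does the graph of $\partial\ell$ near $(m,\zeta_0)$.

By compactness, the graph over any bounded interval lies on finitely many lines. After a rotation through $45^\circ$ (Minty's parametrization), it is the graph of a continuous function, which can change lines only where two of them meet. So it consists of finitely many segments, and $\ell$ is a quadratic spline. $\square$

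4.2. *Linear splines.* Here we use the kinks of the loss as exact penalties, which confine the path to a chosen line.

PROPOSITION 11. *If $(l,J)$ is piecewise linear and every $l_y$ is a linear spline, then flat points are dense.*

PROOF. A test loss $\ell$ is nonnegative, so it has a first positive kink $m_0$. Let $\psi_-<0$ and $\psi_+>\psi_-$ be the slopes on its two sides. Fix $\zeta\in(\psi_-,\psi_+)$ with $\zeta<0$.

*Step 1.* Let $J$ be differentiable at $\beta_0\ne0$ with gradient $g$. Let $v\notin\mathbb R\beta_0$ satisfy $g^\top v>0$, and put $\kappa(t)=J(\beta_0+tv)$. We claim that $1/\kappa'$ is piecewise affine near $0$.

Choose a basis $x_1,\dots,x_{p-1}$ of $v^\perp$ with $x_i^\top\beta_0=m_0$. Define $\lambda_0$ and $x_0$ by

$$\psi_-x_0+\zeta\sum_{i\ge1}x_i+\lambda_0g=0,\qquad x_0^\top\beta_0=m_0/2 .$$

The inner product with $\beta_0$ determines $\lambda_0$ and shows that it is positive. Take $L=\sum_{i\ge0}\ell(x_i^\top\beta)$. Near $t=0$, the function $L(\beta_0+tv)$ has constant slope $-\lambda_0g^\top v$.

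Suppose that a small $t$ minimizes (1) along this line for some $\lambda$. Then $\lambda u^\top v=\lambda_0g^\top v$ for some $u\in\partial J(\beta_0+tv)$. Here $u$ is close to $g$, so $\lambda$ is close to $\lambda_0$. The vector $\psi_-x_0+\lambda u$ lies in $v^\perp$. It therefore equals $-\sum_{i\ge1}\zeta_ix_i$, with each $\zeta_i$ close to $\zeta$ and hence in $(\psi_-,\psi_+)$.

Thus $\beta_0+tv$ is a solution at $\lambda$. The subgradient inequality for $\zeta_i$ is strict unless $x_i^\top\beta=m_0$, so every solution at $\lambda$ lies on the line. The inversion rule, with $F=\lambda_0g^\top v/\kappa'$, proves the claim.

*Step 2.* Now let $J$ be twice differentiable at $\beta_0$. Then $\kappa'(t)=g^\top v+t\,v^\top\Sigma v+o(t)$, which determines the affine function $1/\kappa'$ just to the right of $0$. Integrating gives $J(\beta_0+tv)=\Phi(tv)$ for small $t>0$, where

$$\Phi(d)=J(\beta_0)+\int_0^1\frac{(g^\top d)^2}{g^\top d-s\,d^\top\Sigma d}\,ds .$$

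The function $\Phi$ is analytic on $\{g^\top d>d^\top\Sigma d\}$.

Fix a closed ball of admissible vectors $v$. For large $N$, those $v$ for which the identity holds on $0<t\le1/N$ form a closed set, and these sets cover the ball. By Baire's theorem, one of them contains an open ball. So $J$ is analytic on a connected open set $O$ that omits $0$ and has $\beta_0$ in its closure.

*Step 3.* Let $\beta_1\in O$ and $\tau\perp\nabla J(\beta_1)$, and put $\kappa(t)=J(\beta_1+t\tau)$. Suppose that $\kappa''(0)>0$. Then $\kappa'>0$ on some $(0,\delta)$. The line misses the origin, because $\nabla J(\beta_1)^\top\beta_1>0$. So Step 1 applies at each $\beta_1+t\tau$, $0<t<\delta$, with $v=\tau$. By analyticity, $1/\kappa'$ is affine on $(0,\delta)$, which contradicts $\kappa'(0)=0$.

Hence the positive semidefinite matrix $\nabla^2J$ annihilates $(\nabla J)^\perp$ throughout $O$. The unit normal $\nabla J/|\nabla J|$ then has derivative zero, so it is constant on $O$. Every point of $O$ is therefore flat. Since $\beta_0$ can be chosen from a dense set, the proof is complete. $\square$

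**5. From flat pieces to polyhedra.** We now show that the sublevel sets are polytopes whose facets move at proportional speeds. The link between straight paths and support functions used here is familiar from the theory of linear Engel curves [6].

PROPOSITION 12. *Let $p\ge2$ and let $(l,J)$ be polygonal. If $J$ is piecewise smooth and its flat points are dense, then $J=\varphi\circ P$ for a polyhedral penalty $P$ and a scale $\varphi$. Moreover, for each $a\ne0$ we have $\varphi=j_a\circ\tilde h_a$, where $\tilde h_a$ is a strictly increasing linear spline.*

PROOF. Let $h_a(s)=\max_{K_s}a^\top\beta$. For $a\ne0$ this is the inverse of $j_a$ on $[0,\infty)$. It is thus continuous, concave, strictly increasing and unbounded.

On $U\setminus\{0\}$ the unit normal $\nabla J/|\nabla J|$ is $C^1$, and its derivative vanishes on a dense set. Removing a point disconnects no component of $U$, so the normal is constant on each component. Fix $S>0$, and let $a_1,\dots,a_N$ be its values on the components that meet $K_{S+1}$. We claim that

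$$(7)\qquad K_s=\{\beta:a_k^\top\beta\le h_{a_k}(s),\ k=1,\dots,N\},\qquad 0\le s\le S .$$

Otherwise the right side, which is convex and contains $K_s$, has a point $\beta$ with $s<J(\beta)<S+1$. Approaching $\beta$ from within one component of $U$ gives a subgradient $u\in\partial J(\beta)$ that is a positive multiple of some $a_k$. For $\beta'\in K_s$ we have $u^\top(\beta'-\beta)\le s-J(\beta)<0$. So $a_k^\top\beta>h_{a_k}(s)$, a contradiction.

The hyperplanes spanned by subsets of the $a_k$ divide $\mathbb R^p$ into finitely many open cones $C$. A vector $a\in C$ is orthogonal to no edge of the polytope $K_s$, $0<s\le S$. Hence $a^\top\beta$ has a unique maximizer $b_C(s)$ over $K_s$, which is the same for all $a\in C$. By continuity,

$$(8)\qquad h_a(s)=a^\top b_C(s)\qquad\text{for all }a\in\overline C .$$

Take $a\in C$ and a test loss $\ell$. For small $c>0$, the loss $L=\ell(ca^\top\beta)$ is a strictly decreasing function of $a^\top\beta$ on $K_{S+1}$. Its only minimizer over $K_s$ is $b_C(s)$. By Lemma 5, $(0,S]$ splits into finitely many intervals on each of which every $b_C$ stays in a line.

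On such an interval, (8) shows that the functions $h_a$, $a\in\overline C\setminus\{0\}$, are increasing affine functions of one another. The sets $\overline C\setminus\{0\}$ form a finite closed cover of the connected space $\mathbb R^p\setminus\{0\}$. So the same is true of all the $h_a$, $a\ne0$. Taking $S=1,2,\dots$, we obtain points $0=s_0<s_1<\cdots\to\infty$ such that this holds on each $[s_i,s_{i+1}]$.

Define a continuous function $\theta$ with $\theta(0)=0$ as follows. On each $[s_i,s_{i+1}]$ it is an increasing affine function of the $h_a$. The factors are chosen successively so that its one-sided derivatives agree at $s_1,s_2,\dots$. This is possible because those of $h_a$ are finite and positive there.

Then $\theta$ is concave and strictly increasing, and $h_a=\tilde h_a\circ\theta$, where $\tilde h_a$ is affine between consecutive points $\theta(s_i)$. At $s_i$ the slope of $h_a$ does not increase and that of $\theta$ does not change, so $\tilde h_a$ is concave. In particular, $h_a$ is at most a constant multiple of $\theta$, and $\theta$ is unbounded.

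Put $\varphi=\theta^{-1}$, which is a scale, and $P=\theta\circ J$. By (7), the part of the epigraph of $P$ up to height $\theta(S)$ is

$$\{(\beta,t):0\le t\le\theta(S),\ a_k^\top\beta\le\tilde h_{a_k}(t),\ k=1,\dots,N\}.$$

This is a convex polyhedron. As $S$ is arbitrary, $P$ is a polyhedral penalty. Finally, $j_a\circ\tilde h_a=j_a\circ h_a\circ\varphi=\varphi$. $\square$

PROOF OF THEOREMS 1–3. Sufficiency is Proposition 4.

Suppose that $p\ge2$, $l$ is curved and the pair is polygonal. By Proposition 10 and Section 3.1, every $l_y$ is a quadratic spline. This is Theorem 3(b). Propositions 9 and 12 then complete Theorem 2.

Suppose next that the pair is piecewise linear. By Proposition 6 and Section 3.1, every $l_y$ is a quadratic spline and every $j_a$ is a logarithmic spline on $[0,\infty)$. If some $l_y$ is not a linear spline, then $l$ is curved. In that case Proposition 6, applied to a curved test loss, shows that every $j_a$ is a linear spline.

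For $p\ge2$, flat points are dense by Proposition 9 or Proposition 11. For $p=1$, every nonzero point is flat. Near a flat point $J=j_a(a^\top\,\cdot\,)$, and deleting the hyperplanes that correspond to knots of $j_a$ proves Theorem 3(a).

Under the hypotheses of Theorem 1, Proposition 12 gives $J=\varphi\circ P$ with $\varphi=j_a\circ\tilde h_a$. So $\varphi$ is a logarithmic spline, and (B) holds if every $l_y$ is a linear spline. Otherwise $\varphi$ is a linear spline, $J$ is polyhedral, and (A) holds. $\square$

**6. Jumps and nonsmooth penalties.**

6.1. *Continuous paths.* Jumps occur even in the setting of Theorem 2 of [12], whose proof inverts a Hessian that may be singular. Take Huber's loss with knot $t$, the $\ell_1$ penalty, and one observation with $x=1$ and $y>t$. The solution is $0$ for $\lambda>2t$ and $y-\lambda/2$ for $\lambda<2t$. The next result gives the classification when jumps are forbidden.

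PROPOSITION 13. *Let $p\ge2$ and let $J$ be piecewise smooth. Every sample has a continuous path that is piecewise affine on each $(\varepsilon,\infty)$ if and only if one of the following holds:*

(A′) (A) *holds, and no $l_y$ is affine with nonzero slope on an interval.*

(B′) (B) *holds with $\varphi$ strictly convex.*

PROOF. By Theorem 1 we may assume (A) or (B). Suppose that (A′) and (B′) both fail. Then some $l_y$ has constant slope $\zeta\ne0$ on an open interval, and $J$ is affine near some $\beta_0\ne0$, with gradient $g$.

Choose $x\notin\mathbb Rg$ with $x^\top\beta_0$ in that interval. Choose a test loss $\ell$ and $m>0$ with $\psi(m)<0$. For large $N$, the equations

$$\zeta x+N\psi(m)x'+\lambda_0g=0,\qquad x'^\top\beta_0=m$$

define a number $\lambda_0>0$ and a vector $x'\notin\mathbb Rg$. For the loss $L=l_y(x^\top\beta)+N\ell(x'^\top\beta)$, the point $\beta_0$ is a solution at $\lambda_0$. Take $d\perp x'$ with $g^\top d\ne0$. The objective is constant along $d$ near $\beta_0$. So two solutions at $\lambda_0$ have different penalties, and $J(\hat\beta(\lambda))$ jumps on every path.

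Conversely, under (A′) each term of $L$ is affine, and hence constant, on each solution set. So $P=J$ is constant there too. Under (B′), $\varphi\circ P$ is affine on each solution set, and strict convexity again makes $P$ and $L$ constant. Denote their values by $s(\lambda)$ and $v(\lambda)$. Under (B′), the solutions are the points with

$$P(\beta)\le s(\lambda),\qquad L(\beta)\le v(\lambda).$$

Under (A′), let $I_i$ be the interval of minimizers of $l_{y_i}$, or $\{0\}$ if there are none. Two solutions can have different fits $x_i^\top\beta$ only if both fits lie in $I_i$. So the fit minus its projection on $I_i$ is a function $\delta_i(\lambda)$ of $\lambda$ alone. No point of $I_i+\delta_i(\lambda)$ has a larger loss than the optimal fit. The solutions are therefore the points with

$$P(\beta)\le s(\lambda),\qquad x_i^\top\beta-\delta_i(\lambda)\in I_i\quad(i=1,\dots,n).$$

In each case the functions of $\lambda$ that appear are continuous, since limits of solutions are solutions. They are piecewise affine by Proposition 4. Between their breakpoints, the displayed conditions are jointly convex in $(\lambda,\beta)$. We may thus interpolate linearly between solutions chosen at the breakpoints, and use a constant path after the last one. $\square$

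6.2. *The smoothness assumption cannot be dropped.* A penalty can have infinitely many pieces inside a cusp along which no path travels.

PROPOSITION 14. *There is a penalty on $\mathbb R^2$ that is not polyhedral and forms a piecewise linear pair with squared error loss.*

PROOF. Let $\omega(t)=\sup_{k\ge1}(2^{1-k}t-4^{-k})$, so that $0\le\omega(t)\le t^2$. Put $c=(0,1)$ and

$$P(\beta)=\max\{|\beta_1|,|\beta_2|,3\beta_2-2\},\qquad J(\beta)=\max\{P(\beta),\,2\beta_2-1+\omega(\beta_1)\}.$$

Since $J(t,1)=1+\omega(t)$ for small $t$, the penalty $J$ is not polyhedral. We have $0\le J-P\le\beta_1^2$, so $\partial J(c)=\partial P(c)$. Also, $J=P$ outside the cusp $|\beta_2-1|\le\beta_1^2$.

Define $J_N\le J$ by replacing $\omega$ with the maximum of $0$ and its first $N$ terms. Then $J_N$ is polyhedral, and it equals $J$ outside a neighborhood of $c$ that shrinks to $c$ as $N\to\infty$.

Suppose that the design has rank two. The path is unique and continuous, and it vanishes for large $\lambda$. If $\hat\beta(\lambda_0)\ne c$, it agrees near $\lambda_0$ with the path for some $J_N$. If $\hat\beta(\lambda_0)=c$, put $d=\hat\beta(\lambda)-c$. Strong convexity gives, for some $\mu>0$,

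$$\mu|d|^2\le|\lambda-\lambda_0|\,|J(c+d)-J(c)| .$$

In the cusp near $c$, the last factor is at most $3|d|^2$. So for $\lambda$ near $\lambda_0$ the solution is either $c$ or lies outside the cusp, and it agrees with the solution for $P$. Proposition 4 and compactness finish this case.

Otherwise all the $x_i$ are multiples of one vector $a\ne0$. If $a$ is parallel to $(0,1)$, setting $\beta_1=0$ in a path for $P$ gives a path for $J$. If it is not, note that $J_N$ has a subgradient in $\mathbb Ra$ at each of its solutions. Near $c$, every subgradient $u$ of every $J_N$ satisfies $u_2\ge1$ and $|u_1|\le4|\beta_1|$. So these solutions avoid a neighborhood of $c$ that does not depend on $N$. For large $N$ they lie where $J_N=J$, and since $J_N\le J$ they are also solutions for $J$. $\square$

**7. Conclusion.** The conditions of Rosset and Zhu on the loss are necessary, whatever the convex penalty. Among piecewise smooth penalties, their condition on the penalty is necessary too, with one family of exceptions: a linear spline loss allows a piecewise logarithmic rescaling. The necessary conditions also apply when some directions are unpenalized. If the zero set of $J$ is a proper subspace, one takes all predictors in its orthogonal complement and restricts $J$ to that complement.

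We have not classified the polygonal pairs whose loss is not curved. That class is richer, as the hinge loss with the ridge penalty shows [7]. It would also be of interest to describe exactly the nonsmooth penalties that behave like the one in Proposition 14.
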